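# When Does It Pay for a Man in the Middle to Move? Static and Moving Link Attacks on Consensus Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized *empirical risk minimization* (ERM) relies on communication links that an attacker may control. The RESIST algorithm defends against such *man-in-the-middle* (MITM) attacks by running $J-1$ trimmed-mean rounds before each gradient step, and its analysis lets the attacked links change in every round. We ask how much the attacker gains by moving, and show that the answer is governed by $J$.

For separable strongly convex losses on any admissible network, moving multiplies the worst-case error by at most $J-1$. It gains nothing when $J=2$, and the bound is tight up to an absolute constant for every attack budget. At equal convergence speed per communication round, $J=2$ is the most robust schedule. We give a variant that has exactly this robustness and evaluates one gradient every $J-1$ rounds.

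Outside this class the effects can be unbounded. On one undirected network, with one corrupted link per node, we exhibit a scalar problem that RESIST solves exactly if $J=2$ or the attack is static, but fails to solve under a moving attack for every odd $J\ge3$. On the same network, these values of $J$ let an attacker force divergence on strongly convex quadratics with a common minimizer.

## 1 Introduction

In decentralized learning, nodes minimize the average of their local empirical risks by alternating gradient steps with exchanges between neighbors. When links are reliable, extra exchanges between gradient steps reduce the error (Berahas et al., 2019).

Fang et al. (2025) bring this design to unreliable links. Their algorithm, RESIST, has two distinctive features. It performs several robust consensus rounds per gradient step, and it tolerates an attacker who picks new links in every round. The authors explicitly refrain from claiming that a moving attacker does more damage than the worst static one (their Sec. 2.3).

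We quantify that difference and find that the two features are connected. Extra consensus rounds give the algorithm a period, and a moving attacker can synchronize with it.

### 1.1 Relation to prior works

Trimmed-mean optimization was first analyzed for scalar models and a fixed set of faulty nodes (Su and Vaidya, 2016; Sundaram and Gharesifard, 2019). BRIDGE (Fang et al., 2022) and RedGraf (Kuwaranancharoen and Sundaram, 2023) treat vector models with one consensus round per gradient step, which is the case $J=2$. Gaucher et al. (2025) give upper bounds on the bias accumulated over repeated robust gossip rounds, again with fixed faulty nodes. Moving link faults go back to Santoro and Widmayer (1989), and Tseng and Vaidya (2014) characterize when iterative consensus tolerates them.

The closest work is Fang et al. (2025). It proves error bounds under moving attacks, assuming that $J$ exceeds a network-dependent threshold and that the iterates stay bounded. We know of no earlier comparison of the optimization error under static and moving link attacks.

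Our tools have two sources. Vaidya (2012) represents trimmed-mean updates by stochastic matrices, and we sharpen that representation to an equivalence. It turns an attack into a controlled random walk, of the kind studied by Azar et al. (1996) and Haslegrave et al. (2020). The equality at $J=2$ then rests on the optimality of stationary policies in discounted control (Blackwell, 1965). The same principle equates static and dynamic adversaries in robust Markov decision processes (Iyengar, 2005; Nilim and El Ghaoui, 2005). Our separations need more, because a static attacker can still vary its messages and therefore still controls the walk in a time-dependent way.

### 1.2 Our contributions

First, we bound the advantage of moving by $J-1$ (Theorem 4.1) and construct networks on which it is $\Omega(J)$ (Theorem 4.2). These results cover every $J\ge2$ and do not assume bounded iterates. Second, we remove the advantage while keeping RESIST's savings in gradient evaluations (Theorem 4.3). Third, for general smooth losses and small stepsizes, we show that every attack on $J=2$ can be reproduced against any larger $J$ (Theorem 5.1). Finally, we show that the converse fails badly, and that RESIST's bounded-iterates assumption can fail for arbitrarily large $J$ (Theorem 5.2).

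### 1.3 Notation

We write $K:=J-1$. The norm $\|\cdot\|$ is Euclidean, and vector inequalities are entrywise. The *spread* of a vector is its largest entry minus its smallest. The *phase* of a time $t$ is $t \bmod K$.

### 1.4 Organization

Sec. 2 states the problem and Sec. 3 introduces the walk. Sec. 4 treats separable strongly convex losses, and Sec. 5 treats general ones. Sec. 6 concludes. The longer proofs are in Appendices A–D.

## 2 Problem Formulation

### 2.1 System model

A directed graph has $M$ nodes. Node $j$ listens to its in-neighbors $\mathcal N_j$ and holds a loss $f_j:\mathbb R^d\to\mathbb R$. The ERM solution $w^*$ minimizes $\sum_j f_j$.

Fix $b\ge1$. In a *coordinate-wise trimmed mean* (CWTM) round, each node discards, in each coordinate, the $b$ largest and $b$ smallest values it receives. It averages the rest together with its own value. RESIST (Fang et al., 2025, Algorithm 1) alternates $K$ such rounds with the step $w_j\leftarrow w_j-h\nabla f_j(w_j)$. We write $w_j(s)$ for the iterate after $s$ gradient steps. We keep RESIST's connectivity condition throughout.

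**Assumption 2.1.** Every node has $|\mathcal N_j|\ge2b+1$. After deleting any $2b$ incoming edges at each node, some node still has directed paths to all others.

**Fact 2.2** (Fang et al., 2025, Sec. 3.3 and Appendix A)**.** There are $C_0$ and $\lambda<1$, depending only on the graph and $b$, such that $t$ consecutive CWTM rounds multiply the spread of each coordinate by at most $C_0\lambda^t$, under any of the attacks below.

### 2.2 Static and moving attack models

In round $t$ the attacker chooses sets $B_j(t)\subset\mathcal N_j$ of size $b$. Knowing all states, it replaces the messages from $B_j(t)$ to $j$ by arbitrary vectors. We call any such attack *moving*. It is *static* if $B(t)=(B_j(t))_j$ does not depend on $t$. The forged values may vary in both cases.

### 2.3 Problem statement

**Assumption 2.3.** Each loss is separable, $f_j(w)=\sum_k f_{jk}(w_k)$. Each $f_{jk}$ is $\mu$-strongly convex with $L$-Lipschitz derivative, and $0<h\le1/L$.

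**Definition 2.4.** The *error gain* $\Gamma_{\rm mov}(J,h)$ of a graph is the smallest $\Gamma$ such that
$$\limsup_{s\to\infty}\max_j\|w_j(s)-w^\circ\|\le\frac{\Gamma}{\mu}\Big(\frac1M\sum_j\|\nabla f_j(w^\circ)\|^2\Big)^{1/2}$$
for all losses satisfying Assumption 2.3, all reference points $w^\circ$, all initializations, and all moving attacks. Restricting to static attacks defines $\Gamma_{\rm stat}(J,h)$.

The choice $w^\circ=w^*$ gives the usual bound in terms of heterogeneity. One may also take $w^\circ$ to be the statistical risk minimizer. Our main question is how large $\Gamma_{\rm mov}/\Gamma_{\rm stat}$ can be.

## 3 Preliminaries: Attacks as Controlled Random Walks

Let $\mathcal Y(B)$ be the set of matrices whose $j$-th row, for each $j$, is a convex combination of uniform distributions on sets
$$\{j\}\cup A,\qquad A\subset\mathcal N_j\setminus B_j,\qquad |A|=|\mathcal N_j|-2b.$$

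**Lemma 3.1.** *Let $y\in\mathbb R^M$ hold one coordinate of the states. The outcomes of a CWTM round that an attacker on $B$ can produce are exactly the vectors $Yy$ with $Y\in\mathcal Y(B)$. The matrix can be chosen separately for each coordinate.*

*Proof.* Put $r=|\mathcal N_j|-2b$. The output of node $j$ is continuous and nondecreasing in each forged value. If the forged values exceed all genuine ones, node $j$ keeps the $r$ largest values on $\mathcal N_j\setminus B_j$. If they lie below all genuine ones, it keeps the $r$ smallest. The possible outputs therefore fill the interval between these two averages, which is the range of $[Yy]_j$. Different receivers and coordinates are forged independently. ∎

Define the entrywise maxima $\Phi_B(y)=\max_{Y\in\mathcal Y(B)}Yy$ and $\Phi(y)=\max_B\Phi_B(y)$. Both maps are monotone and nonexpansive in $\|\cdot\|_\infty$. Since rows are chosen independently,
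$$\text{for each }y\text{ there are }B\text{ and }Y\in\mathcal Y(B)\text{ with }\Phi(y)=\Phi_B(y)=Yy.\tag{1}$$

A sequence $Y_1,Y_2,\dots$ is *moving* if each term lies in some $\mathcal Y(B)$, and *static* if one $B$ serves for all terms. It defines a walk $X_0,X_1,\dots$ whose $t$-th step uses $Y_t$. The walk traces a node's information backward through the rounds. For a start node $X_0$, define the *influence vector* $c\in\mathbb R^M$ by
$$c_j=(1-\theta)\sum_{s\ge0}\theta^s\,\mathbb P(X_{sK}=j),\qquad\theta:=1-\mu h.\tag{2}$$

**Lemma 3.2.** *$\Gamma_{\rm mov}(J,h)=\sqrt M\sup\|c\|$, where the supremum is over start nodes and moving sequences. The same formula with static sequences gives $\Gamma_{\rm stat}(J,h)$.*

Appendix A contains the proof. By (2), a node's data count only when the walk visits it at phase $0$. This is the feature a moving attacker exploits.

## 4 The Price of Mobility Under Strong Convexity

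### 4.1 An upper bound on every network

**Theorem 4.1.** *Define $h'$ by $(1-\mu h')^{J-1}=1-\mu h$. Then*
$$\Gamma_{\rm stat}(2,h')=\Gamma_{\rm mov}(2,h')\le\Gamma_{\rm stat}(J,h)\le\Gamma_{\rm mov}(J,h)\le(J-1)\,\Gamma_{\rm stat}(2,h').$$
*In particular, $\Gamma_{\rm mov}(J,h)\le(J-1)\,\Gamma_{\rm stat}(J,h)$.*

See Appendix A for the proof. The stepsize $h'$ gives both schedules the same contraction per communication round. At that common speed, a static attacker facing any $J$ is at least as strong as a moving attacker facing $J=2$.

### 4.2 A matching lower bound

**Theorem 4.2.** *There are absolute constants $c_0,C,J_0>0$ with the following property. For every $b\ge1$ and $J\ge J_0$, there is a graph satisfying Assumption 2.1 on which, for all sufficiently small $h$,*
$$\Gamma_{\rm mov}(J,h)\ge c_0(J-1)\,\Gamma_{\rm stat}(J,h).$$
*Moreover, there are losses $f_j(w)=\frac\mu2(w-x_j)^2$ with $x_j\in\{0,1\}$ such that:*

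- *under every static attack, $\limsup_s\max_j|w_j(s)-w^*|\le C/J$;*
- *under some moving attack, every node converges to a point at distance at least $1/50$ from $w^*$.*

For $J<J_0$ the first inequality holds on every graph once $c_0\le1/J_0$. Thus the largest possible advantage of moving is $\Theta(J)$.

The construction, given in Appendix B, repeatedly delays the walk at random and then offers a gate that can cancel the delay. A moving attacker can always choose the correct exit. A static attacker errs with probability at least $1/4$ at each gate, and each error randomizes the phase.

### 4.3 Removing the advantage

The following variant evaluates gradients as rarely as RESIST, but applies the stored information in every round.

**Algorithm 1 (anchored RESIST).** In each block of $K$ rounds, node $j$ does the following in every round.

1. Compute the CWTM output $y$.
2. If this is the first round of the block, store $z_j=y-\nabla f_j(y)/L$.
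3. Set $w_j=(1-hL)\,y+hL\,z_j$.

For $K=1$ this is RESIST with $J=2$.

**Theorem 4.3.** *Under Assumption 2.3, fix a coordinate and let $w(s)\in\mathbb R^M$ hold its values after $s$ blocks of Algorithm 1. There are $w^-,w^+\in\mathbb R^M$, independent of $K$, such that every moving attack gives*
$$w^--\rho^sE\mathbf 1\le w(s)\le w^++\rho^sE\mathbf 1,\qquad\rho=1-\frac\mu L\big(1-(1-hL)^K\big),$$
*where $E=\max_\pm\|w(0)-w^\pm\|_\infty$. Each of $w^\pm$ is the limit under a static attack. Consequently, the error gain of Algorithm 1 under moving attacks equals $\Gamma_{\rm stat}(2,h)$.*

The proof is in Appendix A. With $h=1/(KL)$, each gradient evaluation contracts by $\rho\le1-(1-e^{-1})\mu/L$. For $d=1$ the theorem also shows that, at $J=2$, moving gains nothing on any individual problem.

## 5 Attacks Beyond Separable Strongly Convex Losses

### 5.1 More rounds never remove an attack

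**Theorem 5.1.** *Let the $f_j$ have bounded, $L$-Lipschitz gradients, and let all nodes start at one point. Fix $J$ and $T$. The following hold as $h\to0$, uniformly over attacks.*

*(i) For each attack on RESIST with $J=2$, there is an attack on RESIST with parameter $J$, at the same stepsize, whose iterates agree with those of the first run to $O(\sqrt h)$ for $T/h$ gradient steps. If the first attack is static, so is the second.*

*(ii) Algorithm 1 and RESIST with $J=2$, driven by the same matrices of Lemma 3.1, agree to $O(h)$ for $T/h$ rounds.*

Appendix C proves this theorem, which needs neither convexity nor separability.

### 5.2 More rounds can create an attack

Let $G_n$ be the undirected complete bipartite graph with sides $\mathcal L,\mathcal R$ of size $n$, with a cycle added through each side.

**Theorem 5.2.** *Let $b=1$ and let $n$ be sufficiently large. Then $G_n$ satisfies Assumption 2.1, and there is $h_0>0$, independent of $J$, such that the following hold for $0<h\le h_0$.*

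*(i) Let $f_j(w)=2+2\cos w$ on $\mathcal L$ and $f_j(w)=\frac52w^2$ on $\mathcal R$. Their average is strongly convex, with $w^*=0$. RESIST converges geometrically to $0$ from every initialization if $J=2$ or the attack is static. For every odd $J\ge3$, a moving attack keeps all iterates started at $1/3$ above $1/4$ forever.*

*(ii) Let $f_j(w)=\frac12w^TH_jw$ with the positive definite matrices*
$$H_j=\begin{pmatrix}6&-9\\-9&14\end{pmatrix}\text{ on }\mathcal L,\qquad H_j=\begin{pmatrix}14&-9\\-9&6\end{pmatrix}\text{ on }\mathcal R.$$
*For $J=2$, RESIST converges geometrically to $0$ under every moving attack. For every odd $J\ge3$, a static attack makes the iterates started at $(1,1)$ diverge geometrically.*

The proof is in Appendix D. In part (i), failure requires both a moving attacker and multiple rounds, so the advantage of moving is infinite. Part (ii) applies to arbitrarily large $J$ and arbitrarily small $h$. Hence the bounded-iterates assumption of Fang et al. (2025) cannot be dropped from their strongly convex theorems. In both parts only a $1/(n+2)$ fraction of the links is attacked in any round.

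## 6 Conclusion

For separable strongly convex losses, the worst-case advantage of a moving attacker over a static one is $\Theta(J)$. It disappears at $J=2$ and under anchored updates. With nonconvex local losses it can be infinite.

Three questions remain open here. The first is the best constant in the $\Theta(J)$ bound. The second is whether undirected graphs attain that order. The third is whether an $O(J)$ bound holds for each individual scalar strongly convex problem, as it does for the worst case over problems.

## Appendix A: Proofs of Lemma 3.2 and Theorems 4.1 and 4.3

**Proof of Lemma 3.2.** Translate so that $w^\circ=0$. Fix a coordinate $k$ and put $x_j=|f_{jk}'(0)|/\mu$. Assumption 2.3 gives
$$|y-hf'_{jk}(y)|\le\theta|y|+(1-\theta)x_j .$$
Apply Lemma 3.1 and number the matrices backward from gradient step $S$. Then
$$|w(S)|\le\theta^S\|w(0)\|_\infty\mathbf 1+(1-\theta)\sum_{s<S}\theta^sY_1\cdots Y_{sK}\,x.$$
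Each entry is thus at most $o(1)+\|x\|\sup\|c\|$. Summing squares over $k$ proves the upper bound.

For the lower bound, take $f_{j1}(w)=\frac\mu2(w-x_j)^2$ and $f_{jk}(w)=\frac\mu2w^2$ for $k>1$. The attacker can make the first coordinate follow $w\leftarrow\theta\Phi^K(w)+(1-\theta)x$. This contraction has a limit $\bar w$ satisfying $\bar w\ge\theta Y_1\cdots Y_K\bar w+(1-\theta)x$ for every moving sequence. Iterating gives
$$\bar w_v\ge\langle c,x\rangle\quad\text{for every influence vector }c\text{ with }X_0=v.\tag{3}$$
Taking $x=c$ yields $\Gamma_{\rm mov}\ge\sqrt M\|c\|$. For static attacks, use $\Phi_B$ in place of $\Phi$. ∎

**Proof of Theorem 4.1.** Let $\gamma=1-\mu h'$, so that $\gamma^K=\theta$. For a unit vector $x\ge0$, let $u$ be the fixed point of $u=\gamma\Phi(u)+(1-\gamma)x$. By (1), a single matrix $Y\in\mathcal Y(B)$ satisfies $Yu=\Phi(u)$. Therefore
$$u=(1-\gamma)\sum_{t\ge0}\gamma^tY^tx=\Big[\frac{1-\gamma}{1-\theta}\sum_{i<K}\gamma^iY^i\Big]\Big[(1-\theta)\sum_{s\ge0}\theta^sY^{sK}\Big]x.\tag{4}$$
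As in (3), every moving sequence satisfies
$$u\ge(1-\gamma)\sum_{t\ge0}\gamma^tY_1\cdots Y_t\,x\ge\frac{1-\gamma}{1-\theta}\,(1-\theta)\sum_{s\ge0}\theta^sY_1\cdots Y_{sK}\,x.\tag{5}$$
By Lemma 3.2 and the first relations in (4) and (5), $\Gamma_{\rm mov}(2,h')=\sqrt M\sup_x\|u\|_\infty$.

In (4), the first bracket is a stochastic matrix, and the rows of the second are static influence vectors. Hence $\Gamma_{\rm mov}(2,h')\le\Gamma_{\rm stat}(J,h)$. The case $K=1$ of this inequality gives the equality at $J=2$. Finally, $(1-\theta)/(1-\gamma)\le K$, so (5) gives $\Gamma_{\rm mov}(J,h)\le K\,\Gamma_{\rm mov}(2,h')$. ∎

**Proof of Theorem 4.3.** Let $g$ be the gradient step in the chosen coordinate $k$, and let $w^+$ be the fixed point of the contraction $g\circ\Phi$. Let $\Psi$ be the block map of Algorithm 1 with each CWTM round replaced by $\Phi$. Define $\Psi_B$ likewise.

The map $y\mapsto y-f'_{jk}(y)/L$ is nondecreasing and $(1-\mu/L)$-Lipschitz, so $\Psi$ and $\Psi_B$ are monotone. If two inputs differ by $e_0$ in sup norm, their difference after round $i$ obeys
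$$e_i\le(1-hL)e_{i-1}+hL(1-\mu/L)e_0 .$$
Both maps are therefore $\rho$-contractions.

Starting from $w^+$, every round computes $y=\Phi(w^+)$ and returns $g(y)=w^+$. So $\Psi$ fixes $w^+$. Every attack satisfies $w(s)\le\Psi^s(w(0))$, which proves the upper estimate. By (1), choose $B$ with $\Phi_B(w^+)=\Phi(w^+)$. Then $\Psi_B$ also fixes $w^+$, and the static attack realizing $\Psi_B$ converges to it. Replacing maxima by minima gives $w^-$.

Each $w^\pm$ is thus a static limit of scalar RESIST with $J=2$. Applying Definition 2.4 in each coordinate and summing squares bounds the gain by $\Gamma_{\rm stat}(2,h)$. The one-coordinate examples in the proof of Lemma 3.2 give equality. ∎

## Appendix B: Proof of Theorem 4.2

Throughout, $K$ is large and $C$ denotes absolute constants. Set
$$n=\lceil4\ln K\rceil,\qquad m=nK,\qquad W_0=2bKm^2.$$
The integer $W\ge mW_0$ is chosen after these, and $h$ is chosen last.

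### B.1 The network

Nodes are grouped into layers. Each layer has $W$ nodes indexed by $\mathbb Z_W$, except for $n$ *marked* layers of $W_0$ nodes. A layer points to the layers it listens to, so the walk follows the arrows. There are two kinds of layer.

- A node of a *plain* layer listens to all nodes of all successor layers.
- A *gate* layer has two successors. Its node $i$ listens to nodes $i+1,\dots,i+2b$ of each.

A *corridor of delay* $a\in\mathbb Z_K$ joins two layers through a path of between $1$ and $K$ new plain layers, with the number of arrows congruent to $a$ modulo $K$.

Let $r_0=0$, $r_n=K-1$, and $r_i=2i+6$ for $0<i<n$. Take plain layers $E_0,\dots,E_n$ and add the following parts.

- **Line $i$**, for $0\le i\le n$, is a path of $r_i$ gate layers followed by one plain layer. Each of its layers also points to $E_i$.
- **Scrambler $i$**, for $1\le i\le n$, has a gate layer $G_{i,\delta}$ for each $\delta\in\mathbb Z_K$. For each $\xi\in\{0,1\}$, a corridor of delay $\xi\delta$ joins $E_i$ to $G_{i,\delta}$. For each $\eta\in\{0,1\}$, a corridor of delay $(\eta-1)\delta-r_{i-1}-1$ joins $G_{i,\delta}$ to the start of line $i-1$.
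- **The track** is a path of $nK$ plain layers leading from $E_0$ to the start of line $n$. Its layers numbered $K,2K,\dots,nK$ are the marked ones.

Let $S$ be the set of $nW_0$ marked nodes. A *pass* is one circuit from the start of line $n$ back to it.

To check Assumption 2.1, delete $2b$ incoming edges at each node. Every cycle of layers contains $E_0$, so every node has an ancestor in $E_0$. Each node of $E_0$ still listens to all but $2b$ nodes of the next layer. Any two nodes therefore have a common ancestor, and by induction all nodes do.

### B.2 The ideal walk

At a gate node, every admissible row stays put with probability $1/(2b+1)\le1/3$. At a plain node, every admissible row is within total variation $2b/W_0$ of the uniform law on the in-neighbors. The *ideal walk* uses that uniform law at plain nodes and the given rows at gates.

Divide time into blocks of $mK$ steps. From any state, consider a count of visits at $m$ specified times in a block. Its expectations under the true and ideal walks differ by at most $m\cdot mK\cdot2b/W_0=1$.

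A pass of the ideal walk lasts more than $nK$ steps, and its conditional expected length is at most $6nK$. Let $T_i$ be its arrival time at $E_i$. The pass *succeeds* if $T_0\equiv0 \pmod K$. It then meets every marked layer at phase $0$, and otherwise it meets none at phase $0$.

In scrambler $i$, the pair $(\delta_i,\xi_i)$ is uniform and independent of the past, and
$$T_{i-1}\equiv T_i+(\xi_i+\eta_i-1)\,\delta_i+U_i\pmod K.\tag{6}$$
Here $U_i$ is the number of stays at $G_{i,\delta_i}$, plus the stays and advances in line $i-1$, minus $r_{i-1}$.

### B.3 A moving sequence

In line $i$, direct the walk along the line at phases $-r_i-1,\dots,-2$, and toward $E_i$ at all other phases. At $G_{i,\delta}$, choose $\eta=1$ at phases $0,\dots,r_{i-1}$, and $\eta=0$ otherwise. Each choice keeps exactly the $2b$ links to one successor, so it is admissible.

Suppose the ideal walk enters line $i$ at a phase in $[-r_i-1,-1]$. This always holds for $i=n$. It is then still in the line at phase $-1$. Let $\Lambda_i$ count its consecutive stays from that time, and let $\Lambda_i'$ count its stays at $G_{i,\delta_i}$. These counts are dominated by independent variables with tails $\mathbb P(\Lambda\ge k)=3^{-k}$.

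Consider the event that $\Lambda_n=0$ and, for all $1\le i\le n$,
$$\Lambda_i+\Lambda_i'\le r_{i-1},\qquad\delta_i\notin[-r_{i-1},r_{i-1}].$$
On this event the walk reaches $E_i$ at phase $\Lambda_i$. It leaves the gate from phase $\xi_i\delta_i+\Lambda_i+\Lambda_i'$, so the rule selects $\eta_i=1-\xi_i$. It then enters line $i-1$ at a phase in $[-r_{i-1}-1,-1]$. By induction the pass succeeds.

The event requires $\Lambda_n=\Lambda_1=\Lambda_1'=0$. A union bound over its other conditions shows that its probability is at least
$$\Big(\frac23\Big)^3-\sum_{i\ge2}2\cdot3^{-(i+3)}-\frac{Cn^2}{K}\ge\frac14 .$$

A block has $nK^2$ steps. By Wald's argument, it contains at least $K/6-1$ starts of passes in expectation, and at most one of these passes is unfinished. The true walk therefore makes at least
$$n\Big(\frac{K/6-1}{4}-1\Big)-1\ge\frac m{30}$$
expected phase-$0$ visits to $S$ per block. Summing (2) block by block gives, for small $h$ and every start node,
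$$c(S):=\sum_{j\in S}c_j\ge\frac1{40},\qquad\|c\|^2\ge\frac1{1600\,nW_0}.\tag{7}$$

### B.4 Static sequences

**Lemma B.1.** *Under any static sequence, a pass of the ideal walk succeeds with conditional probability at most $C/K$.*

*Proof.* The probability of staying at a gate does not depend on the row. We can therefore draw in advance the number of stays at each gate layer of each line, and at each scrambler. Condition on these numbers.

Consider a node of $G_{i,\delta}$ with $\beta$ corrupted links on its $\eta=1$ side and $b-\beta$ on the other. Whatever the time, its exit probabilities satisfy
$$\mathbb P(\eta=1)\le\frac{2b-\beta}{2b},\qquad\mathbb P(\eta=0)\le\frac{b+\beta}{2b}.$$
These bounds sum to $3/2$. The walk enters the gate layer from a plain layer, so the node it reaches is independent of $\xi_i$. Call scrambler $i$ *corrected* if $\xi_i+\eta_i=1$. Given the history up to $E_i$, this has probability at most $3/4$.

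Let $Z_i$ be $r_0+\dots+r_{i-1}$ plus all the stays drawn for scramblers $1,\dots,i$ and lines $0,\dots,i-1$. Then $|U_1|+\dots+|U_i|\le Z_i$ and $\mathbb EZ_i\le Ci^2$.

In a successful pass, either all scramblers are corrected or there is a smallest uncorrected index $i$. In the second case, (6) forces $T_i+(2\xi_i-1)\delta_i\in[-Z_i,Z_i]$ modulo $K$. This has probability at most $(2Z_i+1)/K$. The $i-1$ later scramblers must then all be corrected. Averaging over the stays, the success probability is at most
$$\Big(\frac34\Big)^n+\sum_{i=1}^n\Big(\frac34\Big)^{i-1}\frac{2\,\mathbb EZ_i+1}{K}\le\frac CK.\qquad∎$$

*Marked nodes.* At most $K$ passes start in a block. By Lemma B.1, the layer just before a given marked layer receives at most $C$ expected phase-$(-1)$ visits per block. This includes the initial partial pass and the error from B.2. For $j$ in the marked layer,
$$\mathbb P(X_t=j)\le\frac{\mathbb P(X_{t-1}\in\text{preceding layer})}{W_0-2b}+\frac1{W-2b}.$$
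Since $W\ge mW_0$, summing (2) gives $c_j\le C/(mW_0)$ for small $h$, uniformly over static sequences and start nodes. Thus
$$c(S)\le\frac CK,\qquad\sum_{j\in S}c_j^2\le\frac{C}{K^2nW_0}.\tag{8}$$

*Unmarked nodes.* For an unmarked layer $A$, put $p_t(A)=\max_{j\in A}\mathbb P(X_t=j)$. Separating arrivals from plain nodes, stays, and arrivals from gates gives
$$p_t(A)\le\frac1{W-2b}+\frac13p_{t-1}(A)+\sum_{\text{gate layers }A'\to A}p_{t-1}(A').$$
The arrows leaving gate layers form no cycle. Induction along them gives $p_t(A)\le C_K(W^{-1}+2^{-t})$, where $C_K$ depends only on $K$. Choose $W$ large and then $h$ small, so that $c_j\le1/(K^2nW_0)$ for all $j\notin S$. Since $\sum_jc_j=1$, the same quantity bounds $\sum_{j\notin S}c_j^2$.

### B.5 Completing the proof

Every static influence vector has $\|c\|^2\le C/(K^2nW_0)$. Together with (7) and Lemma 3.2, this proves the first claim.

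For the second claim, take $x=\mathbf 1_S$, so that $0\le w^*=nW_0/M\le1/K$. The upper estimate in the proof of Lemma 3.2 and (8) bound the iterates under static attacks by $C/K+o(1)$ in absolute value. By (3) and (7), a moving attack gives every node a limit of at least $1/40$. ∎

## Appendix C: Proof of Theorem 5.1

Constants here may depend on the graph, $b$, $J$, $T$, $d$, and the gradient bounds.

**(i)** Let $n$ be the smallest integer that is at least $h^{-1/2}$ and coprime to $K$. Divide both runs into windows of $n$ gradient steps. By Fact 2.2 and the gradient bound, the spread is always $O(h)$. Within a window, all iterates therefore stay within $O(nh)$ of the value $u$ that node 1 holds at its start.

Suppose the run with $J=2$ uses $Y_1,\dots,Y_n$ in coordinate $k$ during a window, now in chronological order. Let $a_i$ be the first row of $Y_n\cdots Y_{i+1}$. At the end of the window, node 1 holds
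$$u_k-h\sum_{i=1}^n\sum_j[a_i]_j\,\partial_kf_j(u)+O(h+n^2h^2).\tag{9}$$

Against parameter $J$, the attacker plays this same list $K$ times, which Lemma 3.1 permits. Gradient steps follow rounds $K,2K,\dots,nK$, and these cover each residue $i$ modulo $n$ exactly once. The gradient at residue $i$ reaches node 1 through the first row of $ZY_n\cdots Y_{i+1}$, for some stochastic matrix $Z$. By Fact 2.2 that row is $a_i+O(\lambda^{n-i})$. These errors sum to $O(1)$, so the second run also satisfies (9), with its own $u$.

The distance $e$ between the two runs thus obeys $e_{\rm next}\le(1+O(nh))e+O(h)$. After $O(1/(nh))$ windows it is $O(1/n)=O(\sqrt h)$. Movement inside a window adds $O(nh)=O(\sqrt h)$. The second attack uses only link sets that the first one uses.

**(ii)** Algorithm 1 maps $y$ to $y-hv$, where $v=\nabla f_j(a)+L(y-a)$ and $a$ is the block's first CWTM output. Let $G>0$ bound the gradients. If all earlier directions $v$ have norm at most $2G$, then the spread is $O(h)$ and $\|y-a\|=O(h)$. Hence $v=\nabla f_j(y)+O(h)$, which has norm at most $2G$ for small $h$. By induction this holds in every round. The distance between the runs obeys $e_{t+1}\le(1+O(h))e_t+O(h^2)$, so it is $O(h)$ for $t\le T/h$. ∎

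## Appendix D: Proof of Theorem 5.2

After two deletions, each node of $G_n$ keeps at least $n-2$ links from the other side. For $n>4$ any two nodes then have a common ancestor, so Assumption 2.1 holds.

### D.1 Time spent on one side

Put $\nu=n+1$. An admissible row at node $u$ has entries at most $1/\nu$ and puts mass $\sigma_u/\nu$ on the side of $u$. The possible values are $\sigma_u\in[a_u,a_u+1]$, where $a_u=1$ if the corrupted link is a cycle link and $a_u=2$ otherwise. Fix a target side, say $\mathcal L$, and put $q_t=\mathbb P(X_t\in\mathcal L)$.

**Lemma D.1.** *For large $n$ there is $t_0$ such that the following hold from every start node.*

*(a) Every moving sequence has $q_t+q_{t+1}\le1+3/\nu$.*

*(b) Every static sequence has $q_t\le0.7$ for $t\ge t_0$.*

*(c) Some 2-periodic moving sequence has $q_{2t}\to3/4$. If $B$ consists of cycle links, some 2-periodic sequence in $\mathcal Y(B)$ has $q_{2t}\to2/3$.*

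*Proof.* Part (a) follows from $q_{t+1}\le1-q_t+3q_t/\nu$.

For (b), all point probabilities are at most $1/\nu$ from time $1$ on. So for $t\ge2$ and $u\in\mathcal L$,
$$\mathbb P(X_t=u)\le\frac{1-q_{t-1}}\nu+\frac3{\nu^2}\le\frac{q_t}n+O(n^{-2}).$$
Hence $\sum_{u\in\mathcal L}|\mathbb P(X_t=u)-q_t/n|=O(1/n)$, and likewise on $\mathcal R$. Let $\sigma_{\mathcal L}$ and $\sigma_{\mathcal R}$ be the side averages of $\sigma_u$ at time $t$. Then
$$q_{t+1}=1-q_t+\frac{\sigma_{\mathcal L}\,q_t-\sigma_{\mathcal R}(1-q_t)}\nu+O(n^{-2}).$$
Let $A\in[2,4]$ be the sum of the two side averages of $a_u$. For a static sequence, $\sigma_{\mathcal L}$ at one time plus $\sigma_{\mathcal R}$ at any other time lies in $[A,A+2]$. Applying the recursion twice gives
$$q_{t+2}\le q_t+\frac{(A+2)(1-q_t)-Aq_t}\nu+O(n^{-2}).$$
The right side is an increasing affine contraction in $q_t$. Its fixed point is $\frac{A+2}{2A+2}+O(1/n)\le\frac23+O(1/n)$, which proves (b).

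For (c), call the walk *in step* if it is in $\mathcal L$ at an even time or in $\mathcal R$ at an odd time. Crossing sides preserves this status, and staying on a side reverses it. Use $\sigma=1$ when in step. Otherwise use $\sigma=3$ in the moving case and $\sigma=2$ in the static case. The status is then a two-state Markov chain whose stationary in-step probability is $3/4$ or $2/3$. ∎

### D.2 Stability and instability

Consider the linear iteration $w\leftarrow(I-hH)Qw$ on the stacked states. Here $Q$ applies a product of $K$ admissible matrices to each coordinate. Suppose $I-hH$ is entrywise nonnegative. Suppose also that, in each coordinate, $H\mathbf 1$ equals $5-\kappa$ on a target side and $5$ on the other side.

Then $m$ iterations multiply the state by a nonnegative matrix. Since $Q\mathbf 1=\mathbf 1$, its row sums are
$$1-h\sum_{s=0}^{m-1}(5-\kappa\,q_{sK})+O(h^2),\tag{10}$$
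where $q$ refers to the walk for that row's node and coordinate. The error constant depends only on $m$ and $\|H\|_\infty$.

Suppose that, for some $m$, the average of $q_{sK}$ over $s<m$ is uniformly below $5/\kappa$. Then, for small $h$, each block of $m$ iterations contracts the sup norm. If the average is uniformly above $5/\kappa$, each block multiplies the smallest entry of a positive state by at least a fixed factor greater than $1$. Since $sK\ge s$, Lemma D.1 lets us choose $m$, and hence $h_0$, independently of $K$.

**Part (ii).** The iteration has this form for $h\le1/14$, with $\kappa=8$. The target is $\mathcal L$ in coordinate 1 and $\mathcal R$ in coordinate 2. Since $1/2<5/8$, Lemma D.1(a) gives convergence for $K=1$. For even $K$, use the static sequences of Lemma D.1(c) in both coordinates, with the same $B$. They give the same $Q$ in every iteration, which Lemma 3.1 realizes as an attack. Since $2/3>5/8$, the iterates diverge geometrically.

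**Part (i).** A gradient step multiplies $|w_j|$ by at most $1+2h$ on $\mathcal L$ and by $1-5h$ on $\mathcal R$. So $|w|$ is dominated by the linear iteration with $\kappa=7$. Since $1/2<0.7<5/7$, parts (a) and (b) of Lemma D.1 give both convergence claims.

For even $K$, use the moving sequence of Lemma D.1(c). On $[0,1/2]$ we have $\sin y\ge0.95y$. There the iteration dominates the linear one with $\kappa=6.9$, and $3/4>5/6.9$. For small $h$, a run started at $1/3$ stays in $(1/4,1/2]$ for one block, so by (10) it ends the block with all entries at least $1/3$. The matrices are fixed and nonnegative, and the gradient steps are nondecreasing. The same lower bounds therefore hold in every later block. ∎

## References

- Y. Azar, A. Broder, A. Karlin, N. Linial, and S. Phillips. Biased random walks. *Combinatorica*, 1996.
- A. Berahas, R. Bollapragada, N. Keskar, and E. Wei. Balancing communication and computation in distributed optimization. *IEEE Trans. Automatic Control*, 2019.
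- D. Blackwell. Discounted dynamic programming. *Ann. Math. Statist.*, 1965.
- C. Fang, R. Dixit, W. U. Bajwa, and M. Gürbüzbalaban. RESIST: Resilient decentralized learning using consensus gradient descent. arXiv:2502.07977, 2025.
- C. Fang, Z. Yang, and W. U. Bajwa. BRIDGE: Byzantine-resilient decentralized gradient descent. *IEEE Trans. Signal Inf. Process. Netw.*, 2022.
- R. Gaucher, A. Dieuleveut, and H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. *ICML*, 2025.
- J. Haslegrave, T. Sauerwald, and J. Sylvester. Time dependent biased random walks. arXiv:2006.02475, 2020.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- K. Kuwaranancharoen and S. Sundaram. On the geometric convergence of Byzantine-resilient distributed optimization algorithms. arXiv:2305.10810, 2023.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
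- N. Santoro and P. Widmayer. Time is not a healer. *STACS*, 1989.
- L. Su and N. Vaidya. Fault-tolerant multi-agent optimization: Optimal iterative distributed algorithms. *PODC*, 2016.
- S. Sundaram and B. Gharesifard. Distributed optimization under adversarial nodes. *IEEE Trans. Automatic Control*, 2019.
- L. Tseng and N. Vaidya. Iterative approximate consensus in the presence of Byzantine link failures. arXiv:1401.6615, 2014.
- N. Vaidya. Matrix representation of iterative approximate Byzantine consensus in directed graphs. arXiv:1203.1888, 2012.
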